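# Consistent Pattern Learning: A Treewidth Dichotomy and the Hardness of Nearly Longest Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stephan, Yoshinaka and Zeugmann proved that the non-erasing pattern languages have a consistent polynomial-time learner iff $W[1]$ is non-uniformly fixed-parameter tractable. This is extended here to every class of patterns which has unbounded treewidth and is closed under inserting letters and new variables. Classes of bounded treewidth have such a learner unconditionally. Furthermore, fix a finite alphabet with at least two letters and $0<\varepsilon<1$, and let $n$ denote the length of a shortest example. A consistent, conservative and class-preserving polynomial-time learner whose patterns have length at least $n-n^{1-\varepsilon}$ exists iff $P=NP$. The same holds for computing descriptive patterns of this length, which strengthens a theorem of Angluin. Whether the length condition can be dropped altogether remains open.

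## 1 Introduction

Pattern languages go back to Angluin [1]. Throughout, $\Sigma$ is a fixed finite alphabet containing $0$ and $1$. A *pattern* $\pi$ is a non-empty string of letters and variables. Its language $L(\pi)$ consists of the words $h(\pi)$, where $h$ replaces each variable by a word in $\Sigma^+$. A *sample* is a finite non-empty set $S\subseteq\Sigma^+$. A pattern is *descriptive* of $S$ if its language is inclusion-minimal among the pattern languages containing $S$.

The learning model is that of Gold [10]. A learner $M$ reads longer and longer initial segments $\sigma$ of an enumeration of the target language. Its outputs are indices in a hypothesis space $\{H_i:i\in I\}$, and they must converge to an index of the target. The learner is *consistent* if its hypothesis always contains the words read so far; it outputs a special symbol when no hypothesis does. It is *conservative* if it changes only hypotheses that the data contradict. It is *class-preserving* if the $H_i$ are exactly the languages to be learned. Running time is measured in the total length of $\sigma$.

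Angluin [1] showed that descriptive patterns of maximum length cannot be found in polynomial time unless $P=NP$. Stephan, Yoshinaka and Zeugmann [18] studied learners without this length requirement. For the class of *all* patterns they proved that a consistent polynomial-time learner exists iff $W[1]\subseteq FPT^n$ (their Theorem 3), and they gave a uniform version for conservative learners (their Theorem 4). Over an *infinite* alphabet, they showed that a consistent, conservative and class-preserving polynomial-time learner exists iff $P=NP$ (their Theorem 5). They left the case of a fixed finite alphabet open.

Call a class of patterns *padding-closed* if inserting a letter or a new variable into a member always yields a member. Classes defined by restricting how the repeated variables are arranged have this property. The results of the present work are the following.

- Theorems 3 and 4 of [18] hold for every padding-closed class of unbounded treewidth, the second one provided the class is recursively enumerable. Unless $W[1]\subseteq FPT^n$, a padding-closed class has a consistent polynomial-time learner iff its treewidth is bounded (Theorem 4).
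- Over the fixed alphabet $\Sigma$, the equivalence with $P=NP$ holds for learners whose patterns fall short of the maximum length $n$ by at most $n^{1-\varepsilon}$. Angluin's theorem also survives this loss of length (Theorem 6).

The second result is only a partial answer to the open problem of [18], since a length condition remains.

The closest earlier work is as follows (cf. the survey [13]). Reidenbach and Schmid [15] showed that bounded treewidth makes the membership problem polynomial. Fernau, Manea, Mercaş and Schmid [6] extended Shinohara's algorithm [17] for descriptive patterns to suitable subclasses. The positive half of the dichotomy combines these two ideas, and the contribution here is the converse. Fernau, Schmid and Villanger [7] proved $W[1]$-hardness for many numerical parameters, using patterns built for the purpose. Here the arrangement of the repeated variables is prescribed. Deriving hardness from excluded planar minors follows the approach used for homomorphism problems (cf. Grohe [11]). The additional obstacle is that a variable occurring only once imposes just an order constraint on its two neighbours.

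## 2 The Membership Problem for Patterns of Large Width

For parameterized complexity we refer to [4, 5]. A problem is in $FPT^n$ if for each parameter $k$ some algorithm solves its instances of size $N$ in time $c_kN^c$, where $c$ does not depend on $k$.

Write a pattern as
$$\pi=\gamma_1\alpha_1\gamma_2\alpha_2\cdots\gamma_m\alpha_m\gamma_{m+1},$$
where $\gamma_j\in\Sigma^*$ and the $\alpha_j$ are variables, not necessarily distinct. The vertices of the graph $G(\pi)$ are the numbers $1,\dots,m$ and the variables of $\pi$. It has the *path edges* $\{j,j+1\}$ and the *star edges* $\{j,\alpha_j\}$. This is a variant of the graphs in [15]. The *width* of $\pi$ is the treewidth of $G(\pi)$. A *padding* of $\pi$ is a pattern obtained by inserting letters and new variables, each new variable once.

The reduction starts from *Grid Tiling with* $\le$. An instance assigns a non-empty set of pairs of numbers, written in unary, to every cell $(i,j)$ of a $k\times k$ grid. One has to select a pair in each cell so that first components are non-decreasing in $i$ and second components are non-decreasing in $j$. With parameter $k$, this problem is $W[1]$-hard (Marx and Sidiropoulos [14]; cf. [4, Chapter 14]).

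We restate it as follows. Direct the grid edges towards larger indices, and number the pairs of each cell by $[T]=\{1,\dots,T\}$, with repetitions. Here $T$ is polynomially bounded and at least as large as every component. Each grid edge $e=(c,c')$ then carries functions $f_e,g_e:[T]\to[T]$, and one asks for numbers $s_c\in[T]$ with $f_e(s_c)\le g_e(s_{c'})$ for all $e$.

A *$k$-frame* in $G(\pi)$ consists of pairwise disjoint cycles $C_c$, one for each cell, and pairwise disjoint paths $P_e$, one for each grid edge. For $e=(c,c')$, the path $P_e$ leads from $C_c$ to $C_{c'}$ and has no inner vertex on any of the cycles. Moreover, *its first and last edges are star edges*.

**Lemma 1.** *For every $k\ge2$ there is a $t$ such that $G(\pi)$ contains a $k$-frame whenever $\pi$ has width at least $t$.*

*Proof.* Replace every cell of the grid by a 4-cycle, and attach the grid edges to distinct corners in their cyclic order. This gives a planar graph $B$ of maximum degree 3.

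Next replace every vertex of degree 3 in $B$ by the following gadget. It has a centre $v$ and two concentric hexagons $a_0,\dots,a_5$ and $b_0,\dots,b_5$, with indices modulo 6. It has the edges $va_i$ for even $i$ and $a_ib_i$ for odd $i$. The three original edges are attached to $b_0,b_2,b_4$. The resulting graph $B'$ is again planar of maximum degree 3.

Every graph of sufficiently large treewidth contains a given planar graph as a minor (Robertson and Seymour [16]). A minor of maximum degree 3 is a topological minor. So for large $t$ the graph $G(\pi)$ contains a subdivision of $B'$.

Consider one gadget in this subdivision. No vertex of $G(\pi)$ meets more than two path edges, so one of the three edges at $v$ is a star edge. For $\delta,\eta\in\{-1,1\}$, the three paths
$$v,\ a_i,\ a_{i+\delta},\ b_{i+\delta},\ b_{i+\delta+\eta}\qquad(i=0,2,4)$$
meet only in $v$. The sum $\delta+\eta$ takes the values $-2,0,2$. Hence $\delta,\eta$ can be chosen so that the path starting with the star edge ends where the grid edge is attached. Keep only these three paths in each gadget. What remains is a subdivision of $B$ which is a $k$-frame. □

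**Theorem 2.** *Let $G(\pi)$ contain a $k$-frame. Then $\pi$ has a padding $\hat\pi$ such that Grid Tiling with $\le$ on $k\times k$ grids reduces to membership in $L(\hat\pi)$. Given $\pi$ and the frame, the time of the reduction is bounded by a fixed polynomial in $|\pi|$ and the size of the instance.*

*Proof.* First the instance is turned into a labelling problem. Let $J$ be the union of the cycles and paths of the frame. Orient each cycle cyclically, and orient $P_{(c,c')}$ from $C_c$ to $C_{c'}$. Call a labelling $\varphi$ of the vertices of $G(\pi)$ by numbers in $[T]$ *good* if $\varphi(p)\le\varphi(q)$ for every oriented edge $(p,q)$ of $J$, with two modifications:

- on the first edge of $P_e$, the left side is $f_e(\varphi(p))$;
- on the last edge of $P_e$, the right side is $g_e(\varphi(q))$.

A good labelling takes a constant value $s_c$ on each cycle $C_c$, and the inequalities along $P_e$ give $f_e(s_c)\le g_e(s_{c'})$. Conversely, a solution gives a good labelling by putting $s_c$ on $C_c$ and $f_e(s_c)$ on the inner vertices of $P_e$. So the instance is solvable iff a good labelling exists.

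Next, all inequalities on path edges are made to point from left to right. The path edges that belong to $J$ divide $\{1,\dots,m\}$ into connected intervals, called *runs*. Since every $P_e$ begins and ends with a star edge, a run with at least two elements is a subpath of a single $C_c$ or a single $P_e$. Its edges are therefore all oriented in the same direction. Number the runs from left to right. For $j$ in the $i$-th run and $x\in[T]$, put
$$\lambda_j(x)=\begin{cases}iT+T+1-x&\text{if the run is oriented from right to left,}\\ iT+x&\text{otherwise.}\end{cases}$$
The conditions on path edges hold iff $\lambda_1(\varphi(1))\le\dots\le\lambda_m(\varphi(m))$.

Let $R_j$ consist of the pairs $(d,\lambda_j(x))$ with $d,x\in[T]$ such that the labels $d$ at $\alpha_j$ and $x$ at $j$ satisfy the condition on the edge $\{j,\alpha_j\}$. If this edge is not in $J$, all $d,x$ are allowed. Thus the instance is solvable iff

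$(*)$ there are a map $d$ from the variables of $\pi$ to $[T]$ and numbers $l_1\le\dots\le l_m$ with $(d(\alpha_j),l_j)\in R_j$ for all $j$.

Finally, $(*)$ is coded by a word. Let $K=|\pi|+2$, let $z_0,\dots,z_m$ be new variables, and put
$$\hat\pi=z_0\prod_{j=1}^m\bigl(\gamma_j\,0\,1^K0^j\,1\,\alpha_j\,1\,z_j\bigr)\ \gamma_{m+1}.$$
Every triple $(l,j,d)$ with $(d,l)\in R_j$ gets the *entry*
$$0\,\gamma_j\,0\,1^K0^j\,1\,0^d\,1\,0.$$
Let $w$ be the concatenation of all entries in the lexicographic order of their triples, followed by $\gamma_{m+1}$. There are at most $mT^2$ entries, so $w$ can be written within the required time.

Suppose $(*)$ holds. The entries of the triples $(l_j,j,d(\alpha_j))$ occur in $w$ in the order of $j$. Substitute $0^{d(\alpha_j)}$ for $\alpha_j$. The part of $\hat\pi$ between $z_{j-1}$ and $z_j$ becomes the $j$-th of these entries without its first and last letter. The remaining gaps are non-empty and are assigned to $z_0,\dots,z_m$. Hence $w\in L(\hat\pi)$.

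Conversely, let $h(\hat\pi)=w$. The factor $1^K$ occurs in $w$ only at the displayed place in each entry. So the factor $1^K0^j1$ of $\hat\pi$ is matched in the entry of some triple $(l_j,j,d_j)$, and the order of the entries gives $l_1\le\dots\le l_m$. Furthermore, $d_j$ is the number of leading zeros of $h(\alpha_j)1$. It thus depends only on the variable $\alpha_j$, and $(*)$ follows. □

In particular, let $\Pi$ be recursively enumerable, padding-closed and of unbounded width. Given $k$, one can search $\Pi$ for a pattern with a $k$-frame. So the membership problem for $\Pi$, parameterized by the number of occurrences of variables, is $W[1]$-hard. This extends the hardness part of Theorem 1 in [18].

## 3 Learning Classes of Patterns

The following known facts are used. Here $\sigma\diamond u$ denotes $\sigma$ extended by the word $u$.

- **(F1)** If $L(\rho')\subseteq L(\rho)$ then $|\rho'|\ge|\rho|$. If in addition the lengths are equal, then $\rho'$ arises from $\rho$ by substituting a single letter or variable for each variable. Every word lies in only finitely many pattern languages (Angluin [1]).
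- **(F2)** If $M$ learns $L$, then there is a *locking sequence*: a sequence $\sigma$ of words from $L$ such that $M(\sigma)$ is an index of $L$ and no further words from $L$ change it (Blum and Blum [2]).
- **(F3)** A consistent, conservative and class-preserving learner of all pattern languages always conjectures the language of a pattern descriptive of its data ([18], Theorem 2).

As in [18], a learner is used as a membership test. If $M$ is consistent, and either $M$ is conservative or $\sigma$ is a locking sequence, then
$$u\in H_{M(\sigma)}\iff M(\sigma\diamond u)=M(\sigma).\tag{1}$$

The next lemma is Shinohara's algorithm [17], essentially in the generality of [6]. The proof is included for completeness.

**Lemma 3.** *Let a class $\Gamma$ contain all patterns $x_1\cdots x_n$ of distinct variables, and let it be closed under renaming variables and under replacing one occurrence of a symbol by a new variable. Suppose that $\Gamma$ and its membership problem are decidable in polynomial time.*

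*Then, given a sample $S$ with shortest word length $n$, one can compute in polynomial time a pattern in $\Gamma$ of length $n$ whose language is minimal among the languages of $\Gamma$ containing $S$. Moreover, $\Gamma$ has a consistent, conservative and class-preserving polynomial-time learner whose patterns are as long as the shortest example.*

*Proof.* Start with $x_1\cdots x_n$. For $j=1,\dots,n$, replace $x_j$ by a letter or by a variable occurring further left, provided some such replacement stays in $\Gamma$ and keeps $S$ in the language. Let $\rho$ be the result.

Suppose $S\subseteq L(\rho')\subsetneq L(\rho)$ with $\rho'\in\Gamma$. By (F1), $\rho'=\psi(\rho)$ for a symbol-to-symbol substitution $\psi$ which is not a renaming. Take the least $j$ such that $x_j$ occurs in $\rho$ and $\psi(x_j)$ is a letter or the image of an earlier variable. Keep the first $j$ symbols of $\rho'$ and replace the others by new variables. Up to renaming, this is an admissible replacement in step $j$. This contradicts the fact that $x_j$ was kept.

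The learner goes through its input and recomputes $\rho$ whenever the current pattern is contradicted. All its conjectures contain the first example, and no abandoned language returns. By (F1) it converges. The final language contains the target, and by minimality it equals the target. □

**Theorem 4.** *Let $\Pi$ be a padding-closed class of patterns.*

*(a) If $\Pi$ has bounded width, then it has a consistent and conservative polynomial-time learner which outputs patterns.*

*(b) If $\Pi$ has unbounded width, then it has a consistent polynomial-time learner iff $W[1]\subseteq FPT^n$.*

*(c) Let $\Pi$ be recursively enumerable and of unbounded width. Then $W[1]\subseteq FPT$ iff $\Pi$ has a consistent and conservative polynomial-time learner for whose hypothesis space $\{(\pi,i):L(\pi)=H_i\}$ is decidable.*

*Proof.* (a) Let $t\ge2$ bound the width. We apply Lemma 3 to the class $\Gamma\supseteq\Pi$ of all patterns of width at most $t$. Replacing a symbol by a new variable changes a non-empty $G(\pi)$ only by deletions, subdivisions and the addition of leaves. So $\Gamma$ has the required closure property. For fixed $t$, one can test the width and find a tree decomposition in polynomial time [3].

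As in [15], the question whether $w\in L(\pi)$ is a constraint satisfaction problem on $G(\pi)$. Each variable takes a non-empty factor of $w$, and each vertex $j$ takes an interval of $w$. A star edge requires the interval to spell the factor. The edge $\{j,j+1\}$ requires the two intervals to follow each other with exactly $\gamma_{j+1}$ in between. Unary constraints handle $\gamma_1$ and $\gamma_{m+1}$. On graphs of bounded treewidth, such problems are solvable in polynomial time [8].

(b) If $W[1]\subseteq FPT^n$, the learner of [18, Theorem 3] learns all pattern languages. Conversely, let $M$ be a consistent polynomial-time learner of $\Pi$. For each $k$, Lemma 1 provides a pattern $\pi_k\in\Pi$ with a $k$-frame. Its padding $\hat\pi_k$ lies in $\Pi$, so there is a locking sequence $\sigma_k$ for $L(\hat\pi_k)$.

By Theorem 2 and (1), a $k\times k$ instance is solvable iff $M(\sigma_k\diamond w)=M(\sigma_k)$. The pattern, the frame and $\sigma_k$ depend only on $k$, while the degree of the running time does not depend on $k$. Hence Grid Tiling with $\le$ is in $FPT^n$, and so is all of $W[1]$.

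(c) If $W[1]\subseteq FPT$, use the learner of [18, Theorem 4]. Conversely, find $\pi_k$ and a $k$-frame by enumerating $\Pi$. Feed $M$ a computable enumeration of $L(\hat\pi_k)$ until its hypothesis is correct, which can be decided. The sequence read so far can serve as $\sigma_k$ in (1), since $M$ is conservative. Everything used in (b) is now computable from $k$, and therefore $W[1]\subseteq FPT$. □

The theorem applies to rather small classes.

**Corollary 5.** *Consider the patterns in which every variable occurs at most twice and no two variables form a subsequence $xyyx$. They have a consistent polynomial-time learner iff $W[1]\subseteq FPT^n$.*

*Proof.* The class is padding-closed and contains $\prod_{i=1}^{k^2}x_ix_{i+k}$. In the graph of this pattern, contract the vertices $2i-1$ and $2i$ to a node $i$. Node $i$ is joined to node $i+1$ by a path edge and to node $i+k$ through $x_{i+k}$. So the $k\times k$ grid is a minor, and the width is unbounded. □

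Some closure assumption is necessary for hardness. The patterns $(x_1\cdots x_k)^k$ have unbounded width, yet membership only asks whether a word is a $k$-th power of length at least $k^2$.

## 4 Class-Preserving Learning over a Fixed Alphabet

We now return to the class of all patterns. The *length* of a hypothesis is the length of the shortest words in its language. For $L(\rho)$ this is $|\rho|$, so the notion does not depend on the hypothesis space.

**Theorem 6.** *Let $0<\varepsilon<1$, and let $n$ denote the length of a shortest word in the data. The following statements are equivalent.*

*(i) $P=NP$.*

*(ii) For every sample, a descriptive pattern of length at least $n-n^{1-\varepsilon}$ can be computed in polynomial time.*

*(iii) The pattern languages over $\Sigma$ have a consistent, conservative and class-preserving polynomial-time learner whose hypotheses have length at least $n-n^{1-\varepsilon}$.*

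*Proof.* If $P=NP$, then Lemma 3 applies to the class of all patterns and gives (ii) and (iii).

For the converse, note that a pattern shorter than $n$ may be aligned differently with different examples. So we do not try to force one particular hypothesis. Instead, we build a test word which behaves in the same way for all sufficiently long descriptive patterns.

*The source problem.* Given a connected graph $(V,E)$ and $1\le k\le|E|$, it is $NP$-complete to decide whether some colouring $c:V\to\{0,1\}$ cuts at least $k$ edges [9]. (Components can be joined by bridges, each of which adds one to the maximum cut.) Let $v_1,\dots,v_\ell$, with $\ell=2|E|+1$, be a closed walk using every edge exactly twice. Let $\theta=0101\cdots$ have length $m=4|E|-2k+1\ge\ell$.

If $c$ cuts $\kappa$ edges, then $c(v_1)\cdots c(v_\ell)$ has $2(|E|-\kappa)$ pairs of equal neighbours. Its greedy embedding into $0101\cdots$ as a subsequence ends at position $4|E|-2\kappa+1+c(v_1)$. Since the colours can be exchanged,

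$(**)$ a cut of size at least $k$ exists iff $c(v_1)\cdots c(v_\ell)$ is a subsequence of $\theta$ for some $c$.

Subsequence problems with variables were also studied by Kleest-Meißner et al. [12].

*The sample and the test word.* Put
$$r=|V|+\ell+2,\qquad A=12m+\ell(r+1)+1,\qquad Q=1+\ell(A+3),$$
and let $s=Q^{\lceil1/\varepsilon\rceil}$ and $a=As$. Consider the pattern
$$\pi=z_0\prod_{i=1}^{\ell}\bigl(0^s\,x_{v_i}^{\,a}\,0^s\,z_i\bigr).$$
Its length $n=1+\ell(a+2s+1)$ is polynomial in the size of the graph. Since $n\le Qs$ and $Q\le s^\varepsilon$, we have $n^{1-\varepsilon}\le s$. The variable $z_i$ stands at position $p_i=1+i(a+2s+1)$, and the $i$-th power occupies the interval
$$I_i=[\,p_{i-1}+s+1,\ p_i-s-1\,].$$

For a variable $y$ of $\pi$, let $w[y]$ be the word obtained by substituting $1$ for $y$ and $0$ for all other variables. The sample $S$ consists of $0^n$ and all words $w[y]$. It has $r$ words, all of length $n$. The test word is
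$$u=\prod_{j=1}^{m}\bigl(0^{6s}\,\theta_j^{\,a}\,0^{6s}\bigr).$$
Note that $|u|\ge n$.

Call a pattern $\rho$ *long* if $S\subseteq L(\rho)$ and $|\rho|\ge n-s$. For such a pattern, fix substitutions $h_w$ with $h_w(\rho)=w$ for $w\in S$. Every letter in $\rho$ is $0$, since $0^n\in S$. As substitutions are non-erasing,
$$\text{position }p\text{ of }\rho\text{ produces only letters of }w\text{ at positions in }[p,p+s].\tag{2}$$

Put $a'=a-(r+1)s$. Call a long pattern $\rho$ *uniform* if there are variables $X_v$, for $v\in V$, such that for every $i$ at least $a'$ positions of $\rho$ in $I_i$ carry $X_{v_i}$. This can be checked in polynomial time, separately for each $v$.

**Claim 1.** *If a cut of size at least $k$ exists, then every long pattern $\rho$ generates $u$.*

The word $w[z_i]$ contains a single $1$. The variable $Z_i$ of $\rho$ which produces it therefore occurs only once. By (2), it stands at a position in $[p_i-s,p_i]$. In particular, $Z_0$ is the first symbol. Hence
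$$\rho=Z_0\,\beta_1\,Z_1\cdots\beta_\ell\,Z_\ell\,\beta_{\ell+1},$$
where $|\beta_i|\le a+3s$ for $i\le\ell$ and $|\beta_{\ell+1}|\le s$.

Again by (2), a position $p$ that produces a letter in $I_i$ satisfies $p_{i-1}<p<p_i-s$, so it belongs to $\beta_i$. Write $h_v$ for $h_{w[x_v]}$, and let $Y_v$ be the set of variables whose value under $h_v$ contains a $1$. It follows that:

- the variables of $Y_v$ occur only in those $\beta_i$ with $i\le \ell$ and $v_i=v$, so the sets $Y_v$ are disjoint;
- $h_{v_i}(\beta_i)\in0^*1^a0^*$, and this word has length at most $|\beta_i|+s\le a+4s$.

Take $c$ as in $(**)$. Define $g(y)=h_v(y)$ if $y\in Y_v$ and $c(v)=1$. Define $g(y)=0$ for all other variables except the $Z_i$.

If $c(v_i)=0$, then $g(\beta_i)=0^{|\beta_i|}$. If $c(v_i)=1$, then $g(\beta_i)$ arises from $h_{v_i}(\beta_i)$ by deleting zeros. In both cases $g(\beta_i)$ occurs in $0^{6s}c(v_i)^a0^{6s}$ with at least $2s$ letters to spare on each side.

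By $(**)$, the words $g(\beta_1),\dots,g(\beta_\ell)$ can be placed in this order in distinct blocks of $u$. The word $g(\beta_{\ell+1})$ consists of at most $s$ zeros and is placed at the end. All $\ell+1$ gaps are non-empty, and they are assigned to $Z_0,\dots,Z_\ell$. This proves Claim 1.

**Claim 2.** *If $\rho$ is long but not uniform, then $L(\rho')\subsetneq L(\rho)$ for some long pattern $\rho'$.*

Call a variable $y$ *short* if $|h_w(y)|=1$ for all $w\in S$, and call $(h_w(y))_{w\in S}$ its *column*. Suppose two distinct short variables have the same column. Identifying them gives a long pattern $\rho'$ with $L(\rho')\subseteq L(\rho)$. The inclusion is proper: substituting $1$ for one of the two and $0$ for all other variables of $\rho$ gives a word outside $L(\rho')$.

It remains to show that $\rho$ is uniform if the columns are pairwise distinct. For each $w$, at most $s$ positions of $\rho$ produce more than one letter. So all but at most $rs$ positions carry the letter $0$ or a short variable. There are $a-s$ positions $p$ with $[p,p+s]\subseteq I_i$, and at least $a'$ of them are of this kind. By (2), each of these produces $1$ in $w[x_{v_i}]$ and $0$ in all other words of $S$. It therefore carries the unique short variable with this column, which depends only on $v_i$. This proves Claim 2.

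**Claim 3.** *If a uniform pattern $\rho$ generates $u$, then a cut of size at least $k$ exists.*

Let $g(\rho)=u$, and let $c(v)$ be the first letter of $g(X_v)$. Then $c(v_1)^{a'}\cdots c(v_\ell)^{a'}$ is a subsequence of $u$. Fix an embedding. Call $c(v_i)^{a'}$ the $i$-th *group*, and call the factor $\theta_j^{\,a}$ of $u$ the $j$-th *core*. Join $i$ to $j$ if some letter of group $i$ is mapped into core $j$.

Only $12ms$ letters of $u$ lie outside the cores. So any $q$ groups, $1\le q\le\ell$, send at least
$$qa'-12ms\ \ge\ qa-(A-1)s\ >\ (q-1)a$$
letters into cores. They are therefore joined to at least $q$ cores. By Hall's theorem there is an injective map $i\mapsto j(i)$ along the joins. It is increasing, because the embedding preserves order, and $\theta_{j(i)}=c(v_i)$. Now $(**)$ proves Claim 3.

*(iii) implies (i).* Let $\sigma$ list $S$. By (F3), $M(\sigma)$ is an index of $L(\rho)$ for a pattern $\rho$ descriptive of $S$. This pattern is long, and by Claim 2 it is uniform. Claims 1 and 3 together with (1) show that a cut of size at least $k$ exists iff $M(\sigma\diamond u)=M(\sigma)$. Hence $P=NP$.

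*(ii) implies (i).* Run the algorithm on $S\cup\{u\}$. It returns a long pattern $\rho$ generating $u$. If $\rho$ is uniform, then the cut exists by Claim 3. If $\rho$ is not uniform, take $\rho'$ from Claim 2. Since $\rho$ is descriptive of $S\cup\{u\}$, the pattern $\rho'$ does not generate $u$, so by Claim 1 the cut does not exist. Testing $\rho$ for uniformity thus decides the instance, and again $P=NP$. □

The reduction for infinite alphabets in [18] uses three words, whereas the samples above grow with the instance. Over a fixed alphabet this growth cannot be avoided unless $P=NP$.

**Proposition 7.** *There is a consistent, conservative and class-preserving learner of the pattern languages over $\Sigma$ which, for every fixed $r$, runs in polynomial time on inputs with at most $r$ distinct words.*

*Proof.* For a sample of at most $r$ words, start with $y_1\cdots y_{n-1}z$. Here $z$ is new, and $y_p=y_q$ iff each word has equal letters at positions $p$ and $q$. This pattern generates the sample and has at most $|\Sigma|^r+1$ variables. Replace a variable everywhere by a letter or by another of its variables as long as the sample stays in the language. By (F1) the result is descriptive.

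Each membership test takes polynomial time, since one can try all lengths for the boundedly many variables. The learner is then obtained as in Lemma 3. □

The length condition enters the proof of Theorem 6 through the bound $s$ on how far a position of the hypothesis can be displaced. The argument says nothing about much shorter hypotheses, so the following part of the question in [18] remains.

**Open Problem 8.** *Does Theorem 6 remain true if the bound $n-n^{1-\varepsilon}$ is lowered to a constant fraction of $n$, or is omitted?*
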